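\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\newdefinition{rem}{Remark}[section]
\newdefinition{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of a Corrected General Stochastic Maximum Principle for Systems Driven by Multidimensional Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum principle stated by Lin (2012) for systems driven by multidimensional Teugels martingales is false as printed. We give a short proof of a corrected version. It contains the exact jump remainder that Ma, Meng and Tang found for unconstrained problems with very smooth coefficients and finite jump intensity. Here the control domain need not be convex, the control enters every coefficient, the endpoints obey a closed convex constraint in expectation, and the L\'evy measure may be infinite. We keep Lin's exponential moment, $C^2$ and growth assumptions, except that the fourth-power bounds on the jump coefficient are taken in $L^4$ of the L\'evy measure. An example shows that the printed bounds do not suffice. The proof adds up the spike variations on all intervals of a partition. It needs no variational equation and no backward partial differential equation.
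\end{abstract}

\begin{keyword}
Stochastic optimal control\sep Maximum principle\sep Spike variation\sep L\'evy processes\sep Teugels martingales.

{\bf MSC}: 93E20\sep 60H10\sep 60G51\sep 49K45
\end{keyword}

\end{frontmatter}

\section{Introduction}

A stochastic maximum principle turns the optimality of a control into a pointwise inequality involving adjoint processes. Its first-order form goes back to Kushner \cite{Ku} and Bismut \cite{Bi}. Peng \cite{Pe} treated a controlled diffusion coefficient with a nonconvex control domain. He expanded the perturbed state by two variational equations and introduced a second adjoint equation; see also Yong and Zhou \cite{YZ}.

Tang and Li \cite{TL} applied this method to jump diffusions with endpoint constraints. Song, Tang and Wu \cite{STW} pointed out that one of their moment estimates fails. A spike of length $\varepsilon$ contains a jump with probability of order $\varepsilon$, and then the state is displaced by an amount of order one. The paper \cite{STW} avoids this difficulty by enlarging the class of controls to progressive processes.

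For L\'evy processes, Nualart and Schoutens \cite{NS} obtained a martingale representation in terms of Teugels martingales, and Meng and Tang \cite{MT} studied the associated control problem with a convex control domain. Lin \cite[Theorem 4.1]{Lin} stated a principle for multidimensional Teugels martingales, predictable controls, a nonconvex control domain and an endpoint constraint. His inequality (3.12) is the same faulty estimate, and the theorem itself is false (Example \ref{ex1}). It has to be corrected before it can be proved.

The closest work to ours is that of Ma, Meng and Tang \cite{MMT}. They disproved the maximum condition of \cite{TL} and found the right one for predictable controls, in which the cost of changing a jump is kept exactly. Their proof constructs a classical solution of a backward stochastic integro-partial differential equation from the inverse stochastic flow, estimates its derivatives up to order four, and applies the It\^o--Wentzell formula. They assume a finite jump intensity, invertible jump maps, and bounded derivatives up to an order exceeding $m/2+6$, where $m$ is the state dimension. Their problem has no endpoint constraint. On the other hand, they allow random coefficients and obtain one exceptional set for all control values, which we do not attempt.

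We prove the corrected principle for Lin's problem (Theorem \ref{main}). The only change in his hypotheses is that two fourth-power bounds are taken in $L^4$ of the L\'evy measure; Example \ref{ex2} shows that some change is unavoidable. The proof has three ingredients. First, one application of It\^o's formula gives the cost increment exactly. Such increment formulas go back to Rozonoer \cite{Ro}; for diffusions see Mou and Yong \cite{MY}, and compare Hu \cite{Hu}. Secondly, we make one spike variation on each interval of a partition and \emph{add} the increments. The sum converges for the same reason as a power variation does, by separating large and small jumps as in F\"ollmer \cite{Fo} and Jacod \cite{Ja}. We have not seen this summation used for maximum principles. It replaces both the variational equations of \cite{Pe,TL,Lin} and the smooth random field of \cite{MMT}. Finally, the constraint is handled by Ekeland's principle and a distance function as in \cite{TL}, but without mollification and without a separate argument for unbounded controls.

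Section 2 describes the noise and recalls two standard estimates. Section 3 states the problem and studies the family of spikes. Section 4 contains the adjoint equations, the theorem and the counterexamples. Section 5 concludes.

\section{BSDEs and multidimensional Teugels martingales}

Let $X$ be an $\R^d$-valued L\'evy process on $[0,T]$, with L\'evy measure $\nu$ and augmented natural filtration $(\F_t)$.

\begin{assu}\label{a0}
$\int_{|e|\ge1}\exp(a|e|)\,\nu(de)<\infty$ for some $a>0$.
\end{assu}

The L\'evy--It\^o decomposition is $X(t)-\E X(t)=\Sigma_0W(t)+\int_0^t\!\int e\,\tilde N(ds,de)$. Here $\Sigma_0$ is a $d\times d_0$ matrix of rank $d_0\ge0$, $W$ is a Brownian motion in $\R^{d_0}$, and $\tilde N$ is the compensated jump measure. Put $\HH=\R^{d_0}\oplus L^2(\nu)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a predictable $\HH$-valued process $b=(b^0,b(\cdot))$ write
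\[
\int b\,dM=\int b^0\cdot dW+\iint b(e)\,\tilde N(dt,de).
\]

The compensated coordinates of $X$ and its compensated power jump processes are the integrals of the constant vectors $(\text{$i$th row of }\Sigma_0,\ e_i)$ and $(0,e^\alpha)$, where $\alpha$ is a multi-index with $|\alpha|\ge2$. These vectors are total in $\HH$. Indeed, let $b$ be orthogonal to all of them. The signed measure $b(e)|e|^2\nu(de)$ has an exponential moment and all its moments vanish, so it is zero. Then $\Sigma_0b^0=0$, and hence $b=0$.

The Gram--Schmidt process, with zero vectors discarded, therefore gives an orthonormal basis $(\pi^\alpha)$ of $\HH$. The normalized \emph{Teugels martingales} are $H^\alpha=\int\pi^\alpha dM$, and
\[
\sum_\alpha\int b^\alpha dH^\alpha=\int b\,dM,\qquad b=\sum_\alpha b^\alpha\pi^\alpha,\qquad \|b\|^2=\sum_\alpha|b^\alpha|^2 .
\]
We use this notation componentwise for vectors and matrices. For $b\in\HH^l$ put
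\[
\|b\|_*^2=\|b\|^2+\Big(\int|b(e)|^4\nu(de)\Big)^{1/2}.
\]
Kunita's inequality \cite[Theorem 4.4.23]{Ap} gives
\begin{equation}\label{kun}
\E\sup_{s\le t}\Big|\int_0^sb\,dM\Big|^4\le C\,\E\int_0^t\|b\|_*^4\,ds,\qquad t\le T.
\end{equation}
The constant can be taken independent of $l$. To see this, apply the scalar inequality to $\theta\cdot b$ and average over a standard Gaussian vector $\theta\in\R^l$. The averages of $(\theta\cdot x)^4$ and $\|\theta\cdot b\|_*^4$ are $3|x|^4$ and at most $6\|b\|_*^4$, respectively.

We also use the basic result on BSDEs with jumps \cite[Theorem 2.1 and Proposition 2.2]{BBP}.

\begin{lem}\label{bsde}
Let $\eta\in L^2(\F_T;\R^l)$. Let $f(t,Y,V)$ be progressive and uniformly Lipschitz in $(Y,V)\in\R^l\times\HH^l$, with $f(\cdot,0,0)\in L^2(dt\otimes\PP)$. Then the equation $-dY=f(t,Y,V)dt-V\,dM$, $Y(T)=\eta$, has a unique solution with $Y$ adapted and c\`adl\`ag, $V$ predictable, and $\E\sup|Y|^2+\E\int_0^T\|V\|^2dt<\infty$. For a second set of data $(\eta',f')$,
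\[
\E\sup|Y-Y'|^2+\E\int_0^T\|V-V'\|^2dt\le C\,\E\Big[|\eta-\eta'|^2+\int_0^T|(f-f')(t,Y,V)|^2dt\Big],
\]
where $C$ depends only on $T$ and the Lipschitz constants.
\end{lem}

\section{Notation and preliminary lemmas}

Let $\mathcal U\subset\R^m$ be nonempty, and let $\Uad$ be the set of predictable $\mathcal U$-valued processes with $\sup_t\E|v(t)|^8<\infty$. For $(x_0,v)\in\R^m\times\Uad$ the state solves
\begin{equation}\label{state}
dx(t)=g(x(t-),v(t))\,dt+\sum_\alpha\gamma^\alpha(x(t-),v(t))\,dH^\alpha(t),\qquad x(0)=x_0 .
\end{equation}
The last term is $\gamma\,dM$ with $\gamma=\sum_\alpha\gamma^\alpha\pi^\alpha$. The problem is to minimize
\[
\mathcal J(x_0,v)=\E\int_0^T\ell(x(t),v(t))\,dt+\E h(x_0,x(T))
\]
over all pairs $(x_0,v)$ such that $\E G(x_0,x(T))\in Q\subset\R^k$. We put
\[
F(x_0,v)=\big(\mathcal J(x_0,v),\,\E G(x_0,x(T))\big)\in\R^{1+k}.
\]

\begin{assu}\label{a1}
The functions $g,\gamma^\alpha,\ell$ of $(x,v)$ and $h,G$ of $(y,x)$ are twice differentiable in $x$, and $h,G$ are differentiable in $y$. All these functions and derivatives are jointly continuous. With $\varrho=1+|x|+|y|+|v|$,
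\begin{gather*}
|g|+\|\gamma\|_*+|\ell_x|+|h_x|+|h_y|+|G_x|+|G_y|\le C\varrho,\qquad |\ell|+|h|+|G|\le C\varrho^2,\\
|g_x|+\|\gamma_x\|_*+|g_{xx}|+\|\gamma_{xx}\|+|\ell_{xx}|+|h_{xx}|+|G_{xx}|\le C .
\end{gather*}
\end{assu}

\begin{assu}\label{a2}
$Q$ is a closed convex subset of $\R^k$.
\end{assu}

These are the assumptions of \cite{Lin}, except for the two norms $\|\cdot\|_*$. There the fourth-power bounds are imposed on $\sum_\alpha|\gamma^\alpha|^4$ and $\sum_\alpha|\gamma_x^\alpha|^4$. In that form they follow from the quadratic bounds and do not give the state a fourth moment. The two forms agree if only finitely many $\gamma^\alpha$ are nonzero. Assumptions \ref{a0}, \ref{a1} and \ref{a2} are in force from now on, and we omit left limits in $dt$-integrals.

The map $\gamma$ is Lipschitz in $x$ for $\|\cdot\|_*$. So \eqref{state} has a unique solution, with $\E\sup|x|^4<\infty$, from any stopping time $\sigma\le T$ and any initial value in $L^4(\F_\sigma)$. Let $x,x'$ be two such solutions, with controls $v,v'$. Doob's inequality or \eqref{kun}, followed by Gronwall's lemma, gives for $q=2,4$
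\begin{equation}\label{stab}
\E\Big[\sup_{[\sigma,T]}|x-x'|^q\,\Big|\,\F_\sigma\Big]\le C|x(\sigma)-x'(\sigma)|^q+C\,\E\Big[\int_\sigma^T1_{\{v\ne v'\}}(1+|x'|+|v|+|v'|)^q\,dt\,\Big|\,\F_\sigma\Big].
\end{equation}
We say that pairs $(y_0^n,u^n)\in\R^m\times\Uad$ \emph{approach} a pair $(y_0,u)$ if
\[
y_0^n\to y_0,\qquad \E\int_0^T1_{\{u^n\ne u\}}(1+|u^n|^4)\,dt\to0 .
\]
By \eqref{stab}, their states $y^n,y$ then satisfy $\E\sup|y^n-y|^4\to0$, and $F(y_0^n,u^n)\to F(y_0,u)$.

Fix such a sequence and a control $v\in\Uad$. (Without a constraint, the constant sequence is all that is needed.) For each $n$ take a deterministic partition of $(0,T]$ into intervals $I_i=(t_{i-1},t_i]$, with mesh tending to zero as $n\to\infty$. We suppress the dependence of $I_i$ on $n$. Define the spike variations
\[
u^{n,i}=v\ \text{ on }I_i,\qquad u^{n,i}=u^n\ \text{ elsewhere},
\]
and let $y^n+\xi^{n,i}$ be the state of $(y_0^n,u^{n,i})$. Thus $\xi^{n,i}=0$ on $[0,t_{i-1}]$. Put $\hat\xi^n(t)=\xi^{n,i}(t-)$ for $t\in I_i$. For $\phi=g,\gamma$ write $\triangle\phi(t)=\phi(y(t-),v(t))-\phi(y(t-),u(t))$, and set
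\[
Z(t)=\int_0^t\triangle g\,ds+\int_0^t\triangle\gamma\,dM,\qquad \Gamma_n=1+|y^n|+|u^n|+|v| .
\]
The sequence $\Gamma_n$ is bounded in $L^4(dt\otimes\PP)$. Constants below do not depend on $n$.

\begin{lem}\label{spikes}
We have
\begin{equation}\label{joint}
\sum_i\E\sup_t|\xi^{n,i}(t)|^2\le C,\qquad \E\sup_t\Big(\sum_i|\xi^{n,i}(t)|^2\Big)^2\le C .
\end{equation}
Moreover, $\hat\xi^n\to0$ in $L^2(dt\otimes\PP)$, and
\begin{equation}\label{incr}
\max_i\big|\xi^{n,i}(t_i)-\big(Z(t_i)-Z(t_{i-1})\big)\big|\to0\quad\text{in probability}.
\end{equation}
\end{lem}

\noindent\textbf{Proof.}
By \eqref{stab}, $\E\sup|\xi^{n,i}|^2\le C\,\E\int_{I_i}\Gamma_n^2dt$. Summing gives the first bound, and shows that $\E\int_0^T|\hat\xi^n|^2dt$ is at most $C$ times the mesh.

Write $d\xi^{n,i}=a^idt+b^idM$, so that $|a^i|+\|b^i\|_*\le C|\xi^{n,i}|+C1_{I_i}\Gamma_n$. Stack these processes into single vectors $\Xi$, $a$, $b$. Minkowski's inequality gives $\|b\|_*^2\le\sum_i\|b^i\|_*^2$. Since the intervals are disjoint,
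\[
|a|^2+\|b\|_*^2\le C(|\Xi|^2+\Gamma_n^2).
\]
The constant in \eqref{kun} is independent of the dimension, so Gronwall's lemma gives $\E\sup|\Xi|^4\le C$. This is the second bound.

Finally, $\xi^{n,i}(t_i)$ is exactly the increment over $I_i$ of
\[
Z^n=\int\big[g(y^n+\hat\xi^n,v)-g(y^n,u^n)\big]ds+\int\big[\gamma(y^n_-+\hat\xi^n,v)-\gamma(y^n_-,u^n)\big]dM .
\]
The integrands of $Z^n$ and $Z$ differ by at most $C(|y^n-y|+|\hat\xi^n|)+C1_{\{u^n\ne u\}}(1+|y|+|u|+|u^n|)$, which tends to zero in $L^2$. Hence $\E\sup|Z^n-Z|^2\to0$. $\Box$

\medskip
Let $\tau_1,\tau_2,\dots$ be stopping times with values in $(0,T)\cup\{\infty\}$ that list the jump times of $X$ without repetition. On $\{\tau_j<\infty\}$ put
\[
\beta_j=Z(\tau_j)-Z(\tau_j-)=\triangle\gamma(\tau_j)\big(X(\tau_j)-X(\tau_j-)\big).
\]
Let $\zeta^j=0$ before $\tau_j$. On $[\tau_j,T]$ let $y+\zeta^j$ solve \eqref{state} with control $u$ and initial value $y(\tau_j)+\beta_j$. Thus $\zeta^j$ is the deviation caused by using $v$ at the $j$th jump only. Quantities indexed by $j$ are zero on $\{\tau_j=\infty\}$.

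\begin{lem}\label{sum}
For $t\in(0,T]$ we have $\E\big(\sum_j|\zeta^j(t)|^2\big)^2\le C$, with $C$ independent of $t$. Let $f_n,f$ be random continuous functions on $\R^m$, vanishing at $0$, such that almost surely $\sup_{z\ne0}|f(z)|/|z|^2<\infty$ and
\begin{equation}\label{fn}
f_n(z_n)\to f(z)\ \text{ whenever }z_n\to z,\qquad f_n(z_n)=o(|z_n|^2)\ \text{ whenever }z_n\to0 .
\end{equation}
Then $\sum_{i:\,t_i\le t}f_n(\xi^{n,i}(t))\to\sum_jf(\zeta^j(t))$ in probability.
\end{lem}

\noindent\textbf{Proof.}
Fix $j$ and work on $\{\tau_j<\infty\}$. Let $I_{i(j)}$ be the interval containing $\tau_j$. Its right endpoint $\sigma_n$ is a stopping time. After $\sigma_n$, the processes $y^n+\xi^{n,i(j)}$ and $y+\zeta^j$ solve \eqref{state} with controls $u^n$ and $u$. By \eqref{incr} and right continuity, both $\xi^{n,i(j)}(\sigma_n)$ and $\zeta^j(\sigma_n)$ tend to $\beta_j$ in probability. So the difference of the two solutions at $\sigma_n$ tends to zero in probability. It is bounded in $L^4$ by \eqref{joint}, and hence tends to zero in $L^2$. Now \eqref{stab} and $\PP(\tau_j=t)=0$ give
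\begin{equation}\label{big}
1_{\{t_{i(j)}\le t\}}\,\xi^{n,i(j)}(t)\to\zeta^j(t)\quad\text{in probability}.
\end{equation}

Fix $\delta>0$. Call an interval \emph{large} if it contains some $\tau_j$ with $|\beta_j|>\delta$, and \emph{small} otherwise. Almost surely there are finitely many such $\tau_j$, and they lie in different intervals for all large $n$. By \eqref{big}, the contribution of the large intervals tends in probability to $\sum_{|\beta_j|>\delta}f(\zeta^j(t))$. The same holds with $|z|^2$ in place of $f_n$ and $f$. Since $\zeta^j=0$ when $\beta_j=0$, Fatou's lemma and \eqref{joint} give the first assertion. Consequently $\sum_{|\beta_j|>\delta}f(\zeta^j(t))\to\sum_jf(\zeta^j(t))$ almost surely as $\delta\to0$.

Since $Z$ is c\`adl\`ag, its increments over all small intervals are at most $2\delta$ for large $n$. By \eqref{incr}, with probability tending to one, $|\xi^{n,i}(t_i)|\le3\delta$ for all small $I_i$. By \eqref{stab} at time $t_i$ and \eqref{joint},
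\[
\E\sum_{i:\,t_i\le t}|\xi^{n,i}(t)|^4\,1_{\{|\xi^{n,i}(t_i)|\le3\delta\}}\le C\delta^2\sum_i\E|\xi^{n,i}(t_i)|^2\le C\delta^2 .
\]
So, outside an event of probability $C\delta+o(1)$, every small interval with $t_i\le t$ has $|\xi^{n,i}(t)|^4\le\delta$. The contribution of these intervals is then at most
\[
\omega_n(\delta)\sum_i|\xi^{n,i}(t)|^2,\qquad \omega_n(\delta)=\sup_{0<|z|^4\le\delta}|f_n(z)|/|z|^2 .
\]
The sum is bounded in $L^2$, and \eqref{fn} implies $\lim_{\delta\to0}\limsup_n\omega_n(\delta)=0$ almost surely. Let $n\to\infty$ and then $\delta\to0$. $\Box$

\section{Adjoint equations and the maximum principle}

Let $(y_0,u)$ be a pair with state $y$, and let $\Lambda=(\lambda,\mu)\in\R^{1+k}$ be a unit vector. Put
\[
H(x,v,\lambda,p,J)=\lambda\ell(x,v)+p\cdot g(x,v)+\sum_\alpha J^\alpha\cdot\gamma^\alpha(x,v),\qquad \varphi=\lambda h+\mu\cdot G .
\]
By the Cauchy--Schwarz inequality, the series and its first two derivatives in $x$ converge locally uniformly. Hence $H,H_x,H_{xx}$ are continuous in $(x,\lambda,p,J)$. The adjoint equations are
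\begin{align}
-dp&=H_x\,dt-\sum_\alpha J^\alpha dH^\alpha, & p(T)&=\varphi_x(y_0,y(T)),\label{ad1}\\
-dP&=S\,dt-\sum_\alpha R^\alpha dH^\alpha, & P(T)&=\varphi_{xx}(y_0,y(T)),\label{ad2}
\end{align}
where all coefficients are evaluated along $(y,u,\lambda,p,J)$ and
\[
S=H_{xx}+g_x^\top P+Pg_x+\sum_\alpha\big(\gamma_x^{\alpha\top}P\gamma_x^\alpha+\gamma_x^{\alpha\top}R^\alpha+R^\alpha\gamma_x^\alpha\big)+\int\gamma_x(e)^\top R(e)\gamma_x(e)\,\nu(de).
\]
By Lemma \ref{bsde} they have unique solutions, with $P$ and $R$ symmetric. For $b\in\HH^m$ with $\|b\|_*<\infty$ define
\[
B_t[b]=\sum_\alpha P(t-)b^\alpha\cdot b^\alpha+\int R(t)(e)\,b(e)\cdot b(e)\,\nu(de).
\]
Then $|B[b]|\le(|P|+\|R\|)\|b\|_*^2$. If $\|b\|_*,\|b'\|_*\le c$, then for every $L>0$
\begin{equation}\label{Bcont}
|B[b]-B[b']|\le2c(|P|+L)\|b-b'\|+2c^2\Big(\int_{|R(e)|>L}|R(e)|^2\nu(de)\Big)^{1/2}.
\end{equation}
So $B$ is uniformly continuous for $\|\cdot\|$ on sets that are bounded for $\|\cdot\|_*$.

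For $z\in\R^m$ and $w\in\mathcal U$ let $a=g(y+z,w)-g(y,u)$ and $b=\gamma(y+z,w)-\gamma(y,u)$. Omitting the arguments $\lambda,p,J$, define
\begin{align*}
D(t,z,w)&=H(y+z,w)-H(y,u)-H_x\cdot z-\tfrac12Sz\cdot z+Pz\cdot a+\langle Rz,b\rangle+\tfrac12B[b],\\
\rho(t,z)&=D(t,z,u(t))\qquad(t<T),\\
\rho(T,z)&=\varphi(y_0,y(T)+z)-\varphi(y_0,y(T))-p(T)\cdot z-\tfrac12P(T)z\cdot z .
\end{align*}
The matrix $S$ is chosen so that, for $t<T$ and $w=u(t)$,
\begin{equation}\label{rho}
\begin{split}
\rho(t,z)={}&\big[H(y+z,u)-H(y,u)-H_x\cdot z-\tfrac12H_{xx}z\cdot z\big]\\
&+Pz\cdot(a-g_xz)+\langle Rz,b-\gamma_xz\rangle+\tfrac12\big(B[b]-B[\gamma_xz]\big).
\end{split}
\end{equation}
Let $\kappa$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Put $K=C(1+|p|+\|J\|+|P|+\|R\|)$ for $t<T$, and $K(T)=C$. Then $K\in L^2(\kappa\otimes\PP)$, and Assumption \ref{a1} gives
\begin{equation}\label{growth}
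|D(t,z,w)|\le K(1+|y|+|u|+|w|+|z|)^2,\qquad |\rho(t,z)|\le K|z|^2 .
\end{equation}

\begin{lem}\label{exact}
Let $\sigma\le T$ be a stopping time, and let $y+\xi$ solve \eqref{state} on $[\sigma,T]$ with control $w\in\Uad$ and $\xi(\sigma)\in L^4$. Then
\begin{equation}\label{id}
\begin{split}
&\E\Big[\lambda\int_\sigma^T\big(\ell(y+\xi,w)-\ell(y,u)\big)dt+\varphi(y_0,y(T)+\xi(T))-\varphi(y_0,y(T))\,\Big|\,\F_\sigma\Big]\\
&\qquad-p(\sigma)\cdot\xi(\sigma)-\tfrac12P(\sigma)\xi(\sigma)\cdot\xi(\sigma)
\ =\ \E\Big[\int_\sigma^TD(t,\xi,w)\,dt+\rho(T,\xi(T))\,\Big|\,\F_\sigma\Big].
\end{split}
\end{equation}
\end{lem}

\noindent\textbf{Proof.}
We have $d\xi=a\,dt+b\,dM$ with $z=\xi(t-)$, and therefore
\[
d(\xi\xi^\top)=\Big(a\xi^\top+\xi a^\top+\sum_\alpha b^\alpha b^{\alpha\top}\Big)dt+(b\xi_-^\top+\xi_-b^\top)\,dM+\int b(e)b(e)^\top\tilde N(dt,de).
\]
Both martingale terms are square integrable. By the product rule, $\Psi=p\cdot\xi+\frac12P\xi\cdot\xi$ has drift
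\[
-H_x\cdot\xi+p\cdot a+\langle J,b\rangle-\tfrac12S\xi\cdot\xi+P\xi\cdot a+\langle R\xi,b\rangle+\tfrac12B[b]
=D(t,\xi,w)-\lambda\big(\ell(y+\xi,w)-\ell(y,u)\big).
\]
This drift and $\sup|\Psi|$ are integrable, so the local martingale part of $\Psi$ is a martingale. Take conditional expectations and use the definition of $\rho(T,\cdot)$. $\Box$

\medskip
We can now define the jump remainder. Given $v\in\Uad$, let $\Theta_j$ be the left side of \eqref{id} for $\sigma=\tau_j\wedge T$, $\xi=\zeta^j$ and $w=u$. It is the true conditional cost of the extra displacement $\beta_j$, minus the approximation $p(\tau_j)\cdot\beta_j+\frac12P(\tau_j)\beta_j\cdot\beta_j$. By \eqref{id}, \eqref{growth} and Lemma \ref{sum},
\begin{equation}\label{theta}
\Theta_j=\E\Big[\int\rho(t,\zeta^j(t))\,\kappa(dt)\,\Big|\,\F_{\tau_j\wedge T}\Big],\qquad \E\sum_j|\Theta_j|<\infty .
\end{equation}
If a predictable set $A$ is $dt\otimes\PP$-null, then $\E\sum_j1_A(\tau_j)=\E\iint1_A\,\nu(de)dt=0$. The Radon--Nikodym theorem therefore gives a unique integrable predictable process $\mathcal R^v$ such that
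\begin{equation}\label{Rdef}
\E\int_0^T1_A\mathcal R^v\,dt=\E\sum_j1_A(\tau_j)\Theta_j\qquad\text{for all predictable }A .
\end{equation}
In other words, $\int_0^t\mathcal R^vds$ is the compensator of $\sum_{\tau_j\le t}\Theta_j$.

\begin{lem}\label{limit}
Let $(y_0^n,u^n)$ approach $(y_0,u)$, let $u^{n,i}$ be the spike variations of Section 3, and let $\Lambda^n\to\Lambda$ be unit vectors. Mark the objects built from $(y_0^n,u^n,\Lambda^n)$ with a superscript $n$. Then $(p^n,J^n,P^n,R^n)\to(p,J,P,R)$ in the norm of Lemma \ref{bsde}. The increments $F^{n,i}=F(y_0^n,u^{n,i})-F(y_0^n,u^n)$ satisfy
\[
\sum_i|F^{n,i}|\le C,\qquad \sum_i\Lambda^n\cdot F^{n,i}\to\E\int_0^T\big[D(t,0,v(t))+\mathcal R^v(t)\big]dt .
\]
\end{lem}

\noindent\textbf{Proof.}
Apply Lemma \ref{bsde} first to \eqref{ad1} and then to \eqref{ad2}. In each case the terminal values converge in $L^2$. The generators, evaluated at the limit solution, converge in measure, because $y^n\to y$ and the measure of $\{u^n\ne u\}$ tends to zero; for the $\nu$-integral use \eqref{Bcont}. Their squares are uniformly integrable by Assumption \ref{a1}. This proves the first assertion. In particular, $K^n\to K$ in $L^2(\kappa\otimes\PP)$.

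Lemma \ref{exact} with $\sigma=0$ gives
\begin{equation}\label{one}
\Lambda^n\cdot F^{n,i}=\E\int_{I_i}D^n(t,\hat\xi^n,v)\,dt+\E\int_{[t_i,T]}\rho^n(t,\xi^{n,i}(t))\,\kappa(dt).
\end{equation}
After summation over $i$, the two integrands are
\begin{equation}\label{two}
D^n(t,\hat\xi^n,v)\qquad\text{and}\qquad\sum_{i:\,t_i\le t}\rho^n(t,\xi^{n,i}(t)).
\end{equation}
By \eqref{growth} they are bounded by $K^n(\Gamma_n+|\hat\xi^n|)^2$ and $K^n\sum_i|\xi^{n,i}|^2$, even with absolute values inside the sum. By \eqref{joint}, each bound is the product of a sequence convergent in $L^2$ and a sequence bounded in $L^2$. Hence the integrands \eqref{two} are uniformly integrable, and $\sum_i|\Lambda^n\cdot F^{n,i}|\le C$. Taking a fixed coordinate vector for $\Lambda^n$ gives $\sum_i|F^{n,i}|\le C$.

It remains to find the limits in measure of \eqref{two}, and for this we may pass to subsequences. So assume that $y^n(T)\to y(T)$ almost surely and that, at $dt\otimes\PP$-almost every point,
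\[
(y^n,p^n,J^n,P^n,R^n,\hat\xi^n)\to(y,p,J,P,R,0),\qquad u^n=u\ \text{ for large }n .
\]
At such a point $D^n(t,\hat\xi^n,v)\to D(t,0,v)$, and $\rho^n(t,z_n)\to\rho(t,z)$ whenever $z_n\to z$. If $z_n\to0$, then every term of \eqref{rho} for $\rho^n(t,z_n)$ is $o(|z_n|^2)$. For the first term this follows from Taylor's formula and the continuity of $H_{xx}$. For the next two it follows from $|a-g_xz|+\|b-\gamma_xz\|\le C|z|^2$. For the last, replace $B^n$ by $B$ at a cost of $C(|P^n-P|+\|R^n-R\|)|z_n|^2$, and apply \eqref{Bcont} to $b/|z_n|$ and $\gamma_xz_n/|z_n|$. At $t=T$ the same two properties follow from the continuity of $h_{xx}$ and $G_{xx}$.

Thus Lemma \ref{sum} applies to $f_n=\rho^n(t,\cdot)$ for $\kappa$-almost every $t$, and the second integrand tends in measure to $\sum_j\rho(t,\zeta^j(t))$. By \eqref{theta} and \eqref{Rdef}, the integral of this limit is $\E\int_0^T\mathcal R^vdt$. $\Box$

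\begin{theorem}\label{main}
Let Assumptions \ref{a0}, \ref{a1} and \ref{a2} hold, and let $(y_0,y(\cdot),u(\cdot))$ be optimal. Then there are $\lambda\ge0$ and $\mu\in\R^k$ with the following properties.

1) Nontriviality: $\lambda^2+|\mu|^2=1$.

2) The adjoint equations \eqref{ad1} and \eqref{ad2} have unique square integrable solutions $(p,J)$ and $(P,R)$, with $p$ and $P$ c\`adl\`ag, and
\[
p(0)=-\lambda\,\E h_y(y_0,y(T))-\sum_{j=1}^k\mu^j\,\E G^j_y(y_0,y(T)).
\]

3) Maximum condition: for every $v(\cdot)\in\Uad$, and in particular for every constant $v\in\mathcal U$,
\begin{equation}\label{max}
\begin{split}
&H(y(t-),v(t),\lambda,p(t-),J(t))-H(y(t-),u(t),\lambda,p(t-),J(t))\\
&\qquad+\tfrac12B_t[\triangle\gamma(t)]+\mathcal R^v(t)\ \ge\ 0\qquad dt\otimes\PP\text{-a.e.}
\end{split}
\end{equation}

4) Transversality: $\mu\cdot\big(z-\E G(y_0,y(T))\big)\le0$ for all $z\in Q$.
\end{theorem}

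\noindent\textbf{Proof.}

\textsl{Step 1. The multipliers.}
Let $\mathcal V_n=\R^m\times\{w\in\Uad:|w|\le|u|+n\}$, with controls identified when they agree almost everywhere, and with the metric
\[
\hat d\big((x_0,w),(x_0',w')\big)=|x_0-x_0'|+\E\int_0^T1_{\{w\ne w'\}}dt .
\]
This space is complete: by the Borel--Cantelli lemma, a Cauchy sequence has a subsequence whose controls are eventually constant at almost every point. A sequence that converges in $\mathcal V_n$ approaches its limit, so $F$ is continuous on $\mathcal V_n$. Put
\[
\varepsilon_n=n^{-5},\qquad Q_n=(-\infty,\mathcal J(y_0,u)-\varepsilon_n^2]\times Q,\qquad \Phi_n=\operatorname{dist}(F,Q_n).
\]
Then $\Phi_n(y_0,u)=\varepsilon_n^2$, and $\Phi_n>0$ everywhere by optimality. Ekeland's principle \cite{Ek} gives a point $(y_0^n,u^n)\in\mathcal V_n$, within distance $\varepsilon_n$ of $(y_0,u)$, that minimizes $\Phi_n+\varepsilon_n\hat d(\cdot,(y_0^n,u^n))$. These points approach $(y_0,u)$, because $|u^n|^4\le8|u|^4+8n^4$ and $n^4\varepsilon_n\to0$.

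Let $c_n$ be the projection of $F(y_0^n,u^n)$ on $Q_n$. Write $F(y_0^n,u^n)-c_n=r_n\Lambda^n$, with $r_n>0$ and $|\Lambda^n|=1$. Then $r_n\le2\varepsilon_n^2$, so $c_n\to F(y_0,u)$. Pass to a subsequence along which $\Lambda^n\to\Lambda=(\lambda,\mu)$. This gives 1). We have $\Lambda^n\cdot(c-c_n)\le0$ for all $c\in Q_n$. Varying the two components of $c$ separately and letting $n\to\infty$ gives $\lambda\ge0$ and 4).

For $(x_0,w)\in\mathcal V_n$ put $\delta F=F(x_0,w)-F(y_0^n,u^n)$. Then
\[
\Phi_n(x_0,w)\le|r_n\Lambda^n+\delta F|\le r_n+\Lambda^n\cdot\delta F+\frac{|\delta F|^2}{2r_n},
\]
and therefore
\begin{equation}\label{ek}
\Lambda^n\cdot\delta F+\frac{|\delta F|^2}{2r_n}\ge-\varepsilon_n\,\hat d\big((x_0,w),(y_0^n,u^n)\big).
\end{equation}

\textsl{Step 2. Adding the spikes.}
Suppose first that $|v|\le|u|+L$ for a constant $L$. For $n\ge L$ the pairs $(y_0^n,u^{n,i})$ lie in $\mathcal V_n$, within distance $|I_i|$ of $(y_0^n,u^n)$. By the continuity of $F$, we can choose the $n$th partition with mesh at most $1/n$ and with $\max_i|F^{n,i}|\le r_n/n$. Adding \eqref{ek} over $i$ gives
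\[
\sum_i\Lambda^n\cdot F^{n,i}\ge-\varepsilon_nT-\frac1{2n}\sum_i|F^{n,i}| .
\]
By Lemma \ref{limit},
\begin{equation}\label{int}
\E\int_0^T\big[D(t,0,v(t))+\mathcal R^v(t)\big]dt\ge0 .
\end{equation}
The integrand is the left side of \eqref{max}, which is predictable.

Now let $v\in\Uad$ be arbitrary, and let $A\subset\{|v|\le L\}$ be predictable. Replacing $v$ by $v1_A+u1_{A^c}$ multiplies $\beta_j$, $\zeta^j$ and $\Theta_j$ by $1_A(\tau_j)$. It therefore multiplies the integrand in \eqref{int} by $1_A$. Since $A$ and $L$ are arbitrary, 3) follows.

\textsl{Step 3. The initial state.}
Fix $n$ and a unit vector $\eta\in\R^m$, and take $(x_0,w)=(y_0^n+s\eta,u^n)$ with $s\downarrow0$. By \eqref{stab}, its state $x$ satisfies $\E\sup|x-y^n|^4\le Cs^4$, so $\delta F=O(s)$. Lemma \ref{exact} and \eqref{growth} give
\begin{align*}
\Lambda^n\cdot\delta F&=s\,p^n(0)\cdot\eta+O(s^2)+\E\big[\varphi^n(y_0^n+s\eta,x(T))-\varphi^n(y_0^n,x(T))\big]\\
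&=s\big[p^n(0)+\E\varphi^n_y(y_0^n,y^n(T))\big]\cdot\eta+o(s).
\end{align*}
By \eqref{ek}, $|p^n(0)+\E\varphi_y^n(y_0^n,y^n(T))|\le\varepsilon_n$. Letting $n\to\infty$ proves 2). $\Box$

\begin{rem}
The remainder $\mathcal R^v$ vanishes in two cases, and \eqref{max} is then a purely second-order condition. The first is when the jump part $\gamma(x,v)(\cdot)$ does not depend on $v$, so that $\beta_j=0$. For $\nu=0$ this is Peng's condition. The second is when $g,\gamma$ are affine in $x$ and $\ell,h,G$ are at most quadratic in $x$, so that $\rho=0$. In general, $\mathcal R^v$ plus the jump part of $\frac12B[\triangle\gamma]$ is the rate of the compensator of $\sum_j(\Theta_j+\frac12P(\tau_j)\beta_j\cdot\beta_j)$. This is the nonlocal term of \cite[(1.4)]{MMT}, written without a random field.
\end{rem}

\begin{rem}
Apart from misprints, the conclusion of \cite[Theorem 4.1]{Lin} differs from ours in two places. The $\nu$-integral in $S$ is absent there; compare \cite[(5.2)]{STW}. Also, with $\triangle H$ denoting the first line of \eqref{max}, the maximum condition there is
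\begin{equation}\label{printed}
\triangle H+\tfrac12\Big(P+\sum_\alpha R^\alpha\Big)\bar\gamma\cdot\bar\gamma\ge0,\qquad\bar\gamma=\sum_\alpha\triangle\gamma^\alpha .
\end{equation}
This quadratic form is wrong even without jumps. Take $dx=v\,(dW^1-dW^2)$, $\ell=-v^2$, $h=x^2$, $G=0$ and $\mathcal U=Q=\R$. The cost is $x_0^2+\E\int_0^Tv^2dt$, so $(0,0)$ is optimal, but \eqref{printed} reads $-v^2\ge0$. The next example shows that repairing the quadratic form is not enough.
\end{rem}

\begin{exa}\label{ex1}
This is a variant of the counterexample in \cite[Section 8.1]{MMT}. Let $X$ be a Poisson process of rate one, whose only Teugels martingale is $X(t)-t$. Take
\[
\mathcal U=\{0,1\},\qquad dx=v\,dX,\qquad \ell=v,\qquad h=\cos2\pi x,\qquad G(y,x)=y,\qquad Q=\{0\}.
\]
Feasible states are integers, so the cost is $1+\E\int_0^Tv\,dt$, and $u=0$, $y=0$ is optimal. Here $p=J=0$. The condition on $p(0)$ forces $\mu=0$ and $\lambda=1$, so $P=-4\pi^2$ and $R=0$. For $v=1$, both \eqref{printed} and \eqref{max} without $\mathcal R^v$ read $1-2\pi^2\ge0$, which is false. In fact $\Theta_j=2\pi^2$ at every jump, so $\mathcal R^v=2\pi^2$ and \eqref{max} reads $1\ge0$.
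\end{exa}

\begin{exa}\label{ex2}
We show that $\|\cdot\|_*$ cannot be replaced by $\|\cdot\|$ in Assumption \ref{a1}. Let $T=1$, and let $X$ consist of a Brownian motion $W$ and an independent compound Poisson process of rate one with jumps $e$ uniform on $(0,1)$. Let $Y(t)$ be the sum of $e^{-2/5}$ over the jumps up to time $t$. A jump $\theta$ of $Y$ satisfies $\PP(\theta>r)=r^{-5/2}$ for $r\ge1$. Take $\mathcal U=[-1,1]$, impose $x_0=0$ as in Example \ref{ex1}, and put
\begin{gather*}
dx_1=v\,dW,\qquad dx_2=dt+dY,\qquad dx_3=x_1\,dY,\qquad dx_4=(1-\cos x_3)\,dt,\\
h=x_2x_4,\qquad \ell=x_1^2-c\,\chi(x_2)|v|^{3/2}.
\end{gather*}
Here $\chi$ is smooth and supported in $(-\frac12,\frac12)$, with $0\le\chi\le1$ and $\chi(0)=1$. Assumption \ref{a1} holds with $\|\cdot\|$ in place of $\|\cdot\|_*$.

Let $\psi(s)=\E[\theta(1-\cos\theta s)]$. The event $\{1\le\theta|s|\le2\}$ shows that $\psi(s)\ge c_1|s|^{3/2}$ for $|s|\le1$; the constants $c_i$ are positive and absolute. Let $\tau$ be the first jump time. Since $h\ge0$ along every trajectory, keeping only the paths with exactly one jump gives $\E h\ge\exp(-1)\,\E\int_0^{\tau\wedge1}(1-t)\psi(x_1)\,dt$. Up to $\tau$, the control agrees with a process $v^0$ that is predictable for $W$ alone, and hence independent of $\tau$. The inequalities of Doob, Burkholder and H\"older give
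\[
\E h+\E\int_0^1x_1^2\,dt\ge c_2\int_{1/2}^{3/4}\E\Big|\int_0^tv^0dW\Big|^{3/2}dt\ge c_3\,\E\int_0^{1/2}|v^0|^{3/2}dt\ge c_3\,\E\int_0^1\chi(x_2)|v|^{3/2}dt .
\]
So for $c=c_3$ the control $u=0$, of cost zero, is optimal. We must have $\lambda>0$, since $\lambda=0$ would give $p=0$ and then $\mu=0$. The control does not enter the jumps, so there is no remainder. For any finite adjoint processes, both \eqref{max} and \eqref{printed} take the form $-\lambda c\chi(y_2)|v|^{3/2}+a_1v+a_2v^2\ge0$. Adding these inequalities for $v=\pm1/n$ and letting $n\to\infty$ gives a contradiction on the set $\{\chi(y_2)>0\}$, which has positive measure.
\end{exa}

\section{Conclusions}

Theorem 4.1 of \cite{Lin} cannot be proved as printed. It holds once its quadratic terms are corrected, the jump remainder of \cite{MMT} is added, and its fourth-power bounds are taken in $L^4(\nu)$. The arbitrary control domain, the free initial state, the endpoint constraint, the possibly infinite L\'evy measure and the $C^2$ regularity are all retained. The proof rests on one It\^o identity and one limit of sums over a partition. Beyond textbook stochastic calculus, it uses only the solvability and stability of Lipschitz BSDEs and Ekeland's principle.

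\end{document}
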